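# Generalized Krasnoselskii-Mann-type Iterations with Unordered and Unbounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow and Shehu proved weak convergence of an inexact Krasnoselskii-Mann iteration for nonexpansive mappings with a fixed point in a Hilbert space. We extend their theorem to the case where the current value of the mapping is replaced by any convex combination of outdated values. Their summability conditions are retained. Their divergence condition becomes a balance between step sizes and delays, and is unchanged when there is no delay. For a constant step size $\beta\in(0,1)$, all delays up to $c\log n/|\log(1-\beta)|$ are admissible if $c<1/3$, in any order, whereas convergence can fail for every $c>1$. The proof rests on a residual bound valid in all normed spaces. For constant step sizes we also give two necessary and sufficient conditions: one for compact mappings under a monotone delay bound, and one for independent, identically distributed delays.

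## 1 Introduction

A mapping $T$ of a normed space into itself is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Its fixed point set is denoted by $F(T)$. In a real Hilbert space $H$, the standard method for finding a point of $F(T)$ is the Krasnoselskii-Mann iteration [14, 15]

$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n,\qquad \beta_n\in[0,1].$$

It converges weakly if $F(T)\ne\emptyset$ and $\sum\beta_n(1-\beta_n)=\infty$, see Reich [18]. Combettes [5] admitted summable errors. Kanzow and Shehu [13, Theorem 3.1] obtained the same conclusion for

$$x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n,\qquad \alpha_n,\beta_n\ge0,\quad \alpha_n+\beta_n\le1, \tag{1}$$

under the conditions

$$\sum_{n}\alpha_n\beta_n=\infty,\qquad \sum_n\|r_n\|<\infty,\qquad \sum_n(1-\alpha_n-\beta_n)<\infty. \tag{2}$$

Later work treats (1) in Banach spaces [20] and gives rates of asymptotic regularity [10]. For $\alpha_n+\beta_n=1$, explicit bounds on $\|x_n-Tx_n\|$ in normed spaces are due to Cominetti, Soto and Vaisman [8] and, with errors, to Bravo, Cominetti and Pavez-Signé [4].

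In all these results, $T$ is evaluated at the current iterate. When the evaluations are distributed over several processors, they arrive late and out of order, and the resulting error need not be summable. We therefore study the recursion

$$x_{n+1}=\alpha_nx_n+\beta_ny_n+r_n,\qquad y_n\in\operatorname{conv}\{Tx_k\mid \tau(n)\le k\le n\}, \tag{3}$$

where $1\le\tau(n)\le n$. We call $d_n:=n-\tau(n)$ the *delay*. The choice of $y_n$ within the convex hull is arbitrary, so one step may use older information than the step before.

Relaxed updates with outdated arguments were analysed in [19] for bounded delays and the maximum norm on $\mathbb R^m$. The asynchronous Hilbert space methods in [11, 12, 17] use an outdated value of $I-T$ and reduce the step size according to the delays. Mean value iterations are studied in [6, 7] under conditions on the averaging matrix, and in [9] for linear maps. Recursive optimal transport bounds for Mann iterations are developed in [2].

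We measure delays by

$$L_n:=\max\Big(\{1\}\cup\Big\{\sum_{j=\tau(k)}^{k}|\log(1-\beta_j)|\ \Big|\ k\le n,\ \tau(k)<k\Big\}\Big). \tag{4}$$

Our main result is that (3) converges weakly when the first condition in (2) is replaced by

$$(L_ne^{L_n})^3=o\Big(\sum_{k\le n}\alpha_k\beta_k\Big).$$

Without delays, this is the theorem of Kanzow and Shehu. For any constant step size in $(0,1)$ it permits delays of logarithmic order, and this order is optimal. The best constant in front of the logarithm is determined up to a factor of three in general, and exactly for compact mappings.

Section 2 contains the auxiliary results. Section 3 proves the weak convergence theorem and the residual bound. Section 4 gives an exact criterion for strong convergence under compactness. Section 5 treats the Douglas-Rachford method and random delays, and Section 6 states what remains open.

**Notation:** $\mathbb P$ and $\mathbb E$ denote probability and expectation, $\mathbb E[Z;S]:=\mathbb E[Z1_S]$, and $|\log 0|:=\infty$. A mapping is *compact* if it takes bounded sets to relatively compact sets.

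## 2 Preliminaries

The first two lemmas are standard, see [1, 16].

**Lemma 2.1.** *If nonnegative sequences satisfy $M_{n+1}\le M_n+\varepsilon_n$ and $\sum\varepsilon_n<\infty$, then $\{M_n\}$ converges.*

**Lemma 2.2.** *(Opial) Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. If $x_n-Tx_n\to0$ and $\lim\|x_n-p\|$ exists for every $p\in F(T)$, then $\{x_n\}$ converges weakly to a point of $F(T)$.*

Given a sequence generated by (3), write $y_j=\sum_{k=\tau(j)}^jw_{j,k}Tx_k$ with convex weights $w_{j,k}$. For $a\le b$, set

$$\Lambda(a,b):=\sum_{j=a}^{b-1}\beta_j(1-\beta_j),\qquad \mu(a,b):=\sum_{j=a}^{b-1}|\log(1-\beta_j)|.$$

We will use the inequalities $\beta(1-\beta)\le\beta\le|\log(1-\beta)|\le\beta/(1-\beta)$. For the rest of this section, fix $n$ with $L:=L_n<\infty$ and put $W:=Le^L$. By (4),

$$\tau(j)=j\quad\text{or}\quad\mu(\tau(j),j+1)\le L\qquad\forall j\le n. \tag{5}$$

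A *path* is a Markov chain whose state $(i,s)$ consists of a *position* $i\le n$ and a *depth* $s$. From $(j+1,s)$ it makes

- a *step* to $(j,s)$ with probability $1-\beta_j$, or
- a *jump* to $(k,s+1)$ with probability $\beta_jw_{j,k}$.

It ends at position $1$. Thus $e^{-\mu(a,b)}$ is the probability of going from $b$ to $a$ by steps alone. For a path started at position $b$, let $N_b^a$ be the number of jumps made from positions larger than $a$, and let $m_b^a:=\mathbb EN_b^a$.

The next result shows that $N_b^a$ is spread out.

**Lemma 2.3.** *If $a<b\le n$ and $\Lambda(a,b)>0$, then $\mathbb P(N_b^a=k)\le3\sqrt{W/\Lambda(a,b)}$ for every $k$.*

*Proof.* Redirect to $a$ every jump from a position above $a$ that lands below $a$, and replace $\tau(j)$ by $\max\{\tau(j),a\}$ for $j\ge a$. This preserves $N_b^a$ and (5). For $z=e^{\mathrm i\theta}$, put $u_b:=\mathbb Ez^{N_b^a}$. We prove by induction on $b\geq a$ that

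$$|u_b|\le\exp\big(-|1-z|^2\Lambda(a,b)/(34W)\big). \tag{6}$$

The case $b=a$ is trivial, so let $b>a$.

Call $c\ge a$ a *barrier* if $\tau(j)\ge c$ for all $c\le j\le n$. Then $a$ is a barrier. By (5), both $c$ and $c+1$ are barriers whenever $\mu(c,c+1)>L$. Let $c$ be the largest index in $[a,b)$ which is a barrier or satisfies $\mu(c,b)\ge1$. Then $\mu(c+1,b)<1$. Put $c':=\min_{c\le j<b}\tau(j)$.

Stop a path started at $b$ when its position is at most $c'$. Let $p_0$ and $p_1$ be the probabilities that it stops exactly at $c'$ after no jump and after one jump, respectively, and let $\eta:=p_0p_1/(p_0+p_1)$. Since $|p_0+p_1z|^2=(p_0+p_1)^2-p_0p_1|1-z|^2$, the Markov property gives

$$|u_b|\le\big(1-p_0-p_1+|p_0+p_1z|\big)\max_l|u_l|\le\big(1-\tfrac12\eta|1-z|^2\big)\max_l|u_l|,$$

where $l$ runs through the possible stopping positions. It therefore suffices to show, for all such $l$, that

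$$\eta\ge\Lambda(l,b)/(17W). \tag{7}$$

If $\mu(c,c+1)>L$, then $b=c+1$ and $l=c'=c$. Hence $\eta=\beta_c(1-\beta_c)=\Lambda(l,b)$, and (7) holds.

Otherwise $\mu(\tau(j),j+1)\le L$ for all $c\le j<b$, so $\mu(c',b)\le L+1$ and $p_0\ge e^{-L-1}$. For each such $j$, the probability of reaching $c'$ with a single jump, made from $j+1$, is at least $p_0\beta_j/(1-\beta_j)$. With $\nu:=\mu(c,b)\le L+1$, we get $p_1\ge p_0\nu$ and

$$\eta\ge e^{-L-1}\nu/(1+\nu).$$

If $c$ is a barrier, then $l=c$ and $\Lambda(l,b)\le\nu$. If it is not, then $\nu\ge1$, and $\mu(l,c')\le L$ by (5), so that $\Lambda(l,b)\le2L+1$. In both cases $\eta\ge e^{-L-1}\Lambda(l,b)/(6L)$. Since $6e<17$, this proves (7), and hence (6).

Finally, $|1-z|\ge2|\theta|/\pi$ for $|\theta|\le\pi$. Fourier inversion and (6) yield

$$\mathbb P(N_b^a=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}|u_b|\,d\theta\le\frac14\sqrt{\frac{34\pi W}{\Lambda(a,b)}}\le3\sqrt{\frac W{\Lambda(a,b)}}.\qquad\square$$

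We call two positions $i<j$ *close* if $\mu(i,j)\le L/2$. The following estimate uses the fact that a path cannot overtake another without being close to it just before or just after.

**Lemma 2.4.** *If $i<j\le n$ and $\mu(i,j)\le L$, then $|m_j^a-m_i^a|\le3Le^{L/2}$ for every $a$.*

*Proof.* Start two paths at $i$ and $j$. Always move the one with the larger position until the positions agree, and then let them move together. If $J$ is the total number of jumps until they join, then $|m_j^a-m_i^a|\le\mathbb EJ$.

These jumps divide the time before joining into phases. Once a close pair of positions occurs in a phase, the paths join without a further jump with conditional probability at least $e^{-L/2}$. They join only once, so the expected number of phases containing a close pair is at most $e^{L/2}$.

Suppose that a jump from $j'+1$ to $k$ overtakes the other path at $i'$, that is, $k<i'\le j'$. By (5),

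$$\mu(k,i')+\mu(i',j'+1)\le L,$$

so the pair before or the pair after this jump is close. Each phase is adjacent to at most two jumps. Hence the expected number of overtakings is at most $2e^{L/2}$.

At the start and after each overtaking, the positions $i'<j'$ satisfy $\mu(i',j')\le L$. Until the next overtaking or the joining, only the upper path moves, and it does so from positions in $(i',j']$. Its conditional expected number of jumps in this period, including the last one, is at most $\sum_{l=i'}^{j'-1}\beta_l\le L$. Consequently, $\mathbb EJ\le L(1+2e^{L/2})\le3Le^{L/2}$. $\square$

## 3 Weak Convergence

We now state the main result. Its assumptions are discussed after the proof.

**Theorem 3.1.** *Let $H$ be a real Hilbert space, and let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$. Let $\alpha_n,\beta_n\ge0$ with $\alpha_n+\beta_n\le1$, and let $1\le\tau(n)\le n$ be integers. With $L_n$ from (4), assume that*

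*(a)* $\displaystyle (L_ne^{L_n})^{-3}\sum_{k=1}^n\alpha_k\beta_k\to\infty$ *as $n\to\infty$;*

*(b)* $\displaystyle\sum_{n=1}^\infty\|r_n\|<\infty$;

*(c)* $\displaystyle\sum_{n=1}^\infty(1-\alpha_n-\beta_n)<\infty$.

*Then every sequence $\{x_n\}$ satisfying (3) converges weakly to a fixed point of $T$.*

The proof in [13] uses that $\|x_n-Tx_n\|$ decreases up to summable terms, and the argument for this requires $y_n=Tx_n$. We replace it by the following estimate.

**Proposition 3.2.** *Let $T$ be a nonexpansive self-mapping of a normed space, and let*

$$x_{j+1}=(1-\beta_j)x_j+\beta_jy_j+e_j \tag{8}$$

*with $\beta_j\in[0,1]$ and $y_j$ as in (3). Fix $n$ with $L_n<\infty$, and suppose that $\|x_1-Tx_j\|\le\kappa$ for all $j\le n$. Put*

$$\sigma_n(v):=\min\big\{1,\ 1600\,(L_ne^{L_n})^{3/2}v^{-1/2}\big\},\qquad\sigma_n(0):=1.$$

*Then $\|x_n-Tx_n\|\le\rho_n$, and $\|x_n-x_i\|\le\rho_n$ for $\tau(n)\le i\le n$, where*

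$$\rho_n:=\kappa\,\sigma_n\big(\Lambda(1,n)\big)+2\sum_{j=1}^{n-1}\sigma_n\big(\Lambda(j+1,n)\big)\|e_j\|. \tag{9}$$

*Proof.* Let $L$ and $W$ be as in Section 2. There are three steps. The first adapts the fox-and-hare race of [8], with errors treated as in [4]. With delays, the two runners can pass each other without meeting, and the remaining steps control this effect.

*Step 1: Reduction to a race.* Take two independent paths $P$ and $P'$. To estimate $\|x_n-Tx_n\|$, start them at $(n,0)$ and $(n,1)$. To estimate $\|x_n-x_i\|$ with $\tau(n)\le i<n$, start them at $(i,0)$ and $(n,0)$. In the latter case $\mu(i,n)\le L$.

While their states differ, the *active* path is the one with the smaller depth or, if the depths agree, the one with the larger position. Only the active path moves, so the depths differ by at most one. The race ends when the states coincide (a *meeting*) or when the active path is at position $1$.

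If the active path is at $l$ and the other one at $l'$, let

$$\Delta:=\begin{cases}\|x_l-x_{l'}\|&\text{if the depths agree},\\ \|x_l-Tx_{l'}\|&\text{otherwise}.\end{cases}$$

At a meeting, let $\Delta:=0$. When $l=j+1$, we insert (8) for $x_l$. The triangle inequality and the nonexpansiveness of $T$ show that $\Delta$ is at most $\|e_j\|$ plus the conditional expectation of its next value. If the race ends without a meeting, the depths differ and $\Delta\le\kappa$.

Let $S_a$ be the event that, at some time before a meeting, the active path has position at most $a$. Each path moves from a given position at most once. Hence the initial value of $\Delta$ is at most

$$\kappa\,\mathbb P(S_1)+2\sum_{j=1}^{n-1}\mathbb P(S_{j+1})\|e_j\|.$$

It remains to prove that

$$\mathbb P(S_a)\le\sigma_n(\Lambda(a,n))\qquad\forall a\le n. \tag{10}$$

*Step 2: A first moment bound.* Fix $a$, and regard both paths as continued independently down to position $1$. Let $Z_a$ be the depth of $P'$ when it first has position at most $a$, minus the corresponding depth of $P$. We claim that

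$$\mathbb E\big[|Z_a|;S_a\big]\le15W. \tag{11}$$

Let $t^*$ be the first time at which there is a meeting or the active path has position at most $a$. If $P$ and $P'$ are in the states $(l,s)$ and $(l',s')$ at time $t\le t^*$, the conditional expectation of $Z_a$ is

$$Y_t=s'+m_{l'}^a-s-m_l^a.$$

This is a martingale, and it vanishes at a meeting. Put $\chi_t:=1$ if $(s',l')$ is lexicographically larger than $(s,l)$, and $\chi_t:=-1$ if it is smaller. At a meeting, keep the preceding sign.

On $S_a$, there are two possibilities at time $t^*$. If the depths agree, both positions are at most $a$, and $Z_a=0$. If they differ, the path of smaller depth has position at most $a$, and $\chi_{t^*}Z_a\ge1$. Thus $\mathbb E[|Z_a|;S_a]=\mathbb E[\chi_{t^*}Y_{t^*}]$. As in the discrete Tanaka formula, summation by parts gives

$$\mathbb E\big[|Z_a|;S_a\big]=\chi_0Y_0+\mathbb E\sum_{t<t^*}(\chi_{t+1}-\chi_t)Y_{t+1}. \tag{12}$$

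Here $|Y_0|\le3W$, either because $Y_0=1$ or by Lemma 2.4.

The sign changes only when a period of unequal depths ends with a jump that lands strictly above the waiting path. This cannot happen in an initial period of unequal depths, since the waiting path is then at $n$. So the period began with a jump from some $j+1$ to some $k$, while the other path was at a position $l\le j$. That other path then lands at some $k'$ with $k<k'<l$. By (5),

$$\mu(k,k')+\mu(l,j+1)\le L. \tag{13}$$

This has two consequences. First, $|Y_{t+1}|=|m_{k'}^a-m_k^a|\le3Le^{L/2}$ by Lemma 2.4. Second, one of the pairs $(l,j+1)$ and $(k,k')$ is close. These pairs occur in the periods of equal depth immediately before and after the period under consideration.

Once a close pair occurs in a period of equal depth, that period ends in a meeting with conditional probability at least $e^{-L/2}$. Hence the expected number of such periods in the whole race is at most $e^{L/2}$. Each accounts for at most two sign changes. The right-hand side of (12) is therefore at most

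$$3W+2\cdot3Le^{L/2}\cdot2e^{L/2}=15W.$$

*Step 3: Proof of (10).* We use downward induction on $a$. Put $v:=\Lambda(a,n)$. If $v\le1600^2W^3$, there is nothing to prove.

Otherwise, let $b$ be the largest index with $\Lambda(b,n)\ge v/2$. Each summand of $\Lambda$ is at most $1/4$, so $b>a$ and $\Lambda(a,b)\ge v/2-1/4$. Clearly $S_a\subseteq S_b$.

At the first time at which $S_b$ occurs, the active path is at a position $l\le b$. This is either its starting position or the result of one move from above $b$. In both cases $\Lambda(l,b)\le L$ by (5). It follows that $l>a$ and $\Lambda(a,l)\ge v/4$.

Condition on the race up to this time and on the whole of the other path. By Lemma 2.3, $Z_a$ then takes any given value with probability at most $6\sqrt{W/v}$. For $\lambda\ge1$, we distinguish between $|Z_a|>\lambda$ and $|Z_a|\le\lambda$ and use (11) to obtain

$$\mathbb P(S_a)\le\frac{15W}{\lambda}+18\lambda\sqrt{W/v}\;\mathbb P(S_b).$$

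Take $\lambda:=\frac1{54}\sqrt{v/W}\ge1$. The induction hypothesis for $b$ gives

$$\mathbb P(S_a)\le\Big(810+\frac{1600\sqrt2}{3}\Big)\frac{W^{3/2}}{\sqrt v}\le1600\,\frac{W^{3/2}}{\sqrt v}.\qquad\square$$

*Proof of Theorem 3.1.* Again we proceed in three steps.

*Step 1: Boundedness.* Let $p\in F(T)$ and $\gamma_n:=1-\alpha_n-\beta_n$. Define

$$\tau_*(n):=\min_{k\ge n}\tau(k),\qquad M_n(p):=\max_{\tau_*(n)\le i\le n}\|x_i-p\|.$$

Then $\|y_n-p\|\le M_n(p)$ and

$$x_{n+1}-p=\alpha_n(x_n-p)+\beta_n(y_n-p)+r_n-\gamma_np.$$

As $\tau_*$ is nondecreasing, it follows that

$$M_{n+1}(p)\le M_n(p)+\|r_n\|+\gamma_n\|p\|. \tag{14}$$

By (b), (c) and Lemma 2.1, $M_n(p)$ converges. In particular, $\{x_n\}$ and $\{Tx_n\}$ are bounded. Thus (8) holds with $e_n:=r_n-\gamma_nx_n$ and $\sum\|e_n\|<\infty$. This step does not use (a).

*Step 2: Asymptotic regularity.* We have $\alpha_k\beta_k\le\beta_k(1-\beta_k)$ and $L_n\ge1$. Hence (a) implies that all $L_n$ are finite and that $\sigma_n(\Lambda(j,n))\to0$ for each fixed $j$. Dominated convergence in (9) gives $\rho_n\to0$. By Proposition 3.2, $x_n-Tx_n\to0$.

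*Step 3: Weak convergence.* Given $n$, choose $k\ge n$ with $\tau(k)=\tau_*(n)$. Proposition 3.2, applied at the index $k$, gives $\|x_i-x_n\|\le2\rho_k$ for $\tau_*(n)\le i\le n$. Therefore

$$0\le M_n(p)-\|x_n-p\|\le2\sup_{k\ge n}\rho_k\to0.$$

So $\lim\|x_n-p\|$ exists for every $p\in F(T)$, and Lemma 2.2 applies. $\square$

The next remark compares these results with earlier ones.

**Remark 3.3.** (a) If $\tau(n)=n$ for all $n$, then $L_n=1$ and conditions (a)–(c) are exactly (2). Hence Theorem 3.1 contains [13, Theorem 3.1].

(b) Without delays, an estimate of the form (9) is due to [8] for $e_j=0$ and to [4] in general, with the much better function $\min\{1,(\pi v)^{-1/2}\}$ in place of $\sigma_n$. The constant $1/\sqrt\pi$ is sharp [3], so the exponent of $v$ cannot be improved. Proposition 3.2 shows that arbitrary delays with $\sup L_n<\infty$ cost only a constant factor.

(c) The methods in [11, 12] have the form $x_{n+1}=x_n-\beta_n(I-T)x_{\tau(n)}$, with coordinate updates in [11] and several operators in [12]. They are not covered by (3). In [12], the delays are bounded by some $d$ and the step sizes by $1/(2d+1)$. For unbounded deterministic delays, [11] shrinks the step size with the current delay and obtains convergence along subsequences of bounded delay. For (3), the whole sequence converges with unbounded delays and without shrinking steps, see Corollary 3.7. $\Diamond$

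We now give three examples. The first shows that Theorem 3.1 does not follow from [13] by moving $\beta_n(y_n-Tx_n)$ into the residual vector.

**Example 3.4.** Let $T$ be the right shift on $\ell^2$ and $x_1=(1,0,0,\dots)$. Take $\alpha_n=\beta_n=\frac12$, $r_n=0$ and $y_{2k-1}=y_{2k}=Tx_{2k-1}$. The delays are at most one, so Theorem 3.1 applies. We have

$$x_{2k+1}=(\tfrac14I+\tfrac34T)x_{2k-1},\qquad \|y_{2k}-Tx_{2k}\|=\tfrac12\|(I-T)x_{2k-1}\|.$$

By Parseval's identity,

$$\|y_{2k}-Tx_{2k}\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\sin^2\tfrac\theta2\,\big(1-\tfrac34\sin^2\tfrac\theta2\big)^{k-1}d\theta.$$

The range $|\theta|\le k^{-1/2}$ contributes at least a constant multiple of $k^{-3/2}$. Hence $\sum\beta_n\|y_n-Tx_n\|=\infty$. $\Diamond$

The second example explains why delays have to be weighted by the step sizes.

**Example 3.5.** Let $T=-I$ on $\mathbb R$ and $x_1=1$. Take $\beta_{2k-1}=\frac12$, $\beta_{2k}=1$, $\alpha_n=1-\beta_n$, $r_n=0$ and $y_{2k-1}=y_{2k}=Tx_{2k-1}$. Then (2) holds and the delays are at most one, but $x_{2k+1}=(-1)^k$. $\Diamond$

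The third example shows that the exponential dependence on $L_n$ in (a) cannot be avoided.

**Example 3.6.** Let $Tx=\mathrm ix$ on $\mathbb C=\mathbb R^2$, so that $F(T)=\{0\}$. Take $x_1=1$, $\beta_n=\beta\in(0,1)$, $\alpha_n=q:=1-\beta$ and $r_n=0$. Given integers $1=n_1<n_2<\dots$, put $\ell_k:=n_{k+1}-n_k$ and $y_n:=Tx_{n_k}$ for $n_k\le n<n_{k+1}$. Then

$$x_{n_{k+1}}=\big(q^{\ell_k}+\mathrm i(1-q^{\ell_k})\big)x_{n_k},\qquad\text{so}\qquad |x_{n_{k+1}}|\ge(1-q^{\ell_k})|x_{n_k}|.$$

If $\sum q^{\ell_k}<\infty$, the sequence does not converge to $0$.

In particular, let $c>1$ and $\ell_k:=1+\lfloor c\log n_k/|\log q|\rfloor$. Then $q^{\ell_k}\le k^{-c}$ is summable, and the delays are at most $c\log n/|\log q|$. Here $e^{L_n}=O(n^c)$, so the exponent $3$ in (a) cannot be replaced by any number smaller than $1$. $\Diamond$

For two common step size rules, Theorem 3.1 takes the following form.

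**Corollary 3.7.** *In Theorem 3.1, condition (a) may be replaced by either of the following:*

*(i) $0<\inf_n\beta_n\le\sup_n\beta_n\le\beta<1$ and $\displaystyle\limsup_{n\to\infty}\frac{d_n}{\log n}<\frac1{3|\log(1-\beta)|}$;*

*(ii) $\beta_n=1/(n+1)$ and $\tau(n)\ge n/(\log n)^{c}$ for some $0<c<1/3$ and all large $n$.*

*Proof.* In case (i), $e^{L_n}=O(n^c)$ for some $c<1/3$, while $\sum_{k\le n}\alpha_k\beta_k$ grows linearly by (c). In case (ii), $\mu(\tau(k),k+1)=\log((k+1)/\tau(k))$. Hence $e^{L_n}=O((\log n)^c)$, while $\sum_{k\le n}\alpha_k\beta_k=\log n+O(1)$. In both cases (a) follows. $\square$

Thus delays of size $o(\log n)$ are admissible for every constant step size in $(0,1)$. By Example 3.6, no bound $\varepsilon\log n$ with $\varepsilon>0$ has this property.

## 4 Strong Convergence

For compact mappings, and hence for all nonexpansive mappings on Euclidean spaces, the gap between Corollary 3.7 and Example 3.6 can be closed. In the next theorem only the delay bound is monotone. The values actually used in (3) may still come in any order.

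**Theorem 4.1.** *Let $\beta_n=\beta\in(0,1)$ and $q:=1-\beta$. Suppose that $\tau(n)$ and $d_n=n-\tau(n)$ are nondecreasing and that $\tau(n)\to\infty$. Then the following are equivalent:*

*(i)* $\displaystyle\sum_{n=1}^\infty\frac{q^{d_n}}{d_n+1}=\infty$;

*(ii) for every compact nonexpansive mapping $T$ on a Hilbert space with $F(T)\ne\emptyset$, every sequence satisfying (3), with $0\le\alpha_n\le q$ and conditions (b), (c) of Theorem 3.1, converges strongly to a fixed point of $T$.*

*Proof.* *Step 1: Reformulation of (i).* Put $n_1:=1$, $n_{k+1}:=\min\{n\mid\tau(n)>n_k\}$ and $\ell_k:=n_{k+1}-n_k$. The increments of $\tau$ are $0$ or $1$. Hence $\tau(n_{k+1})=n_k+1$ and $\ell_k=d_{n_{k+1}}+1$. For $k\ge2$ and $n_k<n\le n_{k+1}$, we have

$$\max\{\ell_{k-1},n-n_k\}\le d_n+1\le\ell_k.$$

Since $f(u):=q^u/u$ is decreasing,

$$q^{\ell_k}\le\sum_{n_k<n\le n_{k+1}}f(d_n+1)\le\sum_{l\ge1}f(\max\{\ell_{k-1},l\})\le q^{\ell_{k-1}}/\beta.$$

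So (i) is equivalent to $\sum q^{\ell_k}=\infty$. If (i) fails, Example 3.6 with these $n_k$ violates (ii). From now on, assume (i).

*Step 2: A descent inequality.* By Step 1 of the proof of Theorem 3.1, the iterates are bounded, (8) holds with $\sum\|e_j\|<\infty$, and $M_n(p)$ converges for every $p\in F(T)$. Here $\tau_*=\tau$. Fix $p\in F(T)$. For some summable $\varepsilon_j\ge0$, we have

$$\|x_{j+1}-p\|^2\le q\|x_j-p\|^2+\beta\|y_j-p\|^2-q\beta\|x_j-y_j\|^2+\varepsilon_j. \tag{15}$$

Put

$$\varphi_j:=\|x_j-p\|^2+\sum_{k\ge j}\varepsilon_k,\qquad\Phi_j:=M_j(p)^2+\sum_{k\ge j}\varepsilon_k.$$

Then $\varphi_j\le\Phi_j$, the sequence $\{\Phi_j\}$ is nonincreasing, and

$$\varphi_{j+1}\le q\varphi_j+\beta\Phi_j-q\beta\|x_j-y_j\|^2.$$

Let $h_n:=\sum_{j=\tau(n)}^n\|x_j-y_j\|$. We iterate the last inequality, and then apply the Cauchy-Schwarz inequality together with $\sum_{l=1}^{d_n+1}q^{-l}\le q^{-d_n-1}/\beta$. This gives

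$$\varphi_{n+1}\le\Phi_{\tau(n)}-\beta\sum_{j=\tau(n)}^nq^{n+1-j}\|x_j-y_j\|^2\le\Phi_{\tau(n)}-\beta^2q^{d_n+1}h_n^2. \tag{16}$$

*Step 3: Convergence.* Let the maximum defining $M_{n_{k+2}}(p)$ be attained at the index $j_k+1$. Then $n_{k+1}\le j_k<n_{k+2}$, and (16) gives

$$\Phi_{n_{k+2}}\le\varphi_{j_k+1}\le\Phi_{n_k}-\beta^2q^{\ell_{k+1}}h_{j_k}^2.$$

Thus $\sum q^{\ell_{k+1}}h_{j_k}^2<\infty$, and $h_n\to0$ along a subsequence. Along this subsequence,

$$\max_{\tau(n)\le i\le n}\|x_i-x_n\|\le h_n+\sum_{j\ge\tau(n)}\|e_j\|\to0.$$

The same maximum bounds $\|y_n-Tx_n\|$, so $x_n-Tx_n\to0$ along the subsequence as well. Since $T$ is compact, a further subsequence converges to some $p^*\in F(T)$, and along it $M_n(p^*)\to0$. As $M_n(p^*)$ converges, $x_n\to p^*$. $\square$

**Remark 4.2.** If $d_n=\lfloor c\log n/|\log q|\rfloor$ for large $n$, where $c>0$, the series in (i) diverges exactly when $c\le1$. $\Diamond$

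## 5 Applications

### 5.1 Application to the Douglas-Rachford Splitting Method

Let $A,B$ be maximally monotone operators on $H$ such that $A+B$ has a zero, and let $\gamma>0$. Write $J_{\gamma A}:=(I+\gamma A)^{-1}$ and $R_{\gamma A}:=2J_{\gamma A}-I$, and similarly for $B$. The mapping $T:=R_{\gamma A}R_{\gamma B}$ is nonexpansive, and $J_{\gamma B}$ maps $F(T)$ onto the set of zeros of $A+B$, see [1]. The next result extends [13, Theorem 5.1] to resolvents that are both inexact and outdated.

**Corollary 5.1.** *Let $\alpha_n,\beta_n,\tau(n)$ be as in Theorem 3.1, with (a) and (c), and let $a_n,b_n\in H$ satisfy $\sum\beta_n(\|a_n\|+\|b_n\|)<\infty$. Then the iteration*

$$x_{n+1}=\alpha_nx_n+\beta_n\big(R_{\gamma A}(R_{\gamma B}x_{\tau(n)}+2b_n)+2a_n\big)$$

*converges weakly to a point $x$ such that $J_{\gamma B}x$ is a zero of $A+B$.*

*Proof.* This is (3) with $y_n=Tx_{\tau(n)}$ and $\|r_n\|\le2\beta_n(\|a_n\|+\|b_n\|)$. $\square$

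### 5.2 Extension to Random Delays

Example 3.6 requires long delays in a coordinated pattern. Independent delays may be much larger. The proof below uses a Lyapunov function weighted by tail probabilities, in the spirit of [11].

**Theorem 5.2.** *Let $\beta\in(0,1)$, $q:=1-\beta$, and let $D_1,D_2,\dots$ be independent, identically distributed nonnegative integers. Consider*

$$x_{n+1}=qx_n+\beta Tx_{n-D_n}+r_n,\qquad x_k:=x_1\text{ for }k\le1,$$

*where $T:H\to H$ is nonexpansive with $F(T)\ne\emptyset$, $\sum\|r_n\|<\infty$, and $T,x_1,r_n$ are deterministic. The iterates almost surely converge weakly to a fixed point for all such data if and only if $\mathbb ED_1<\infty$.*

*Proof.* Suppose that $\mathbb ED_1=\infty$. By the Borel-Cantelli lemma, $D_n\ge n$ infinitely often, almost surely. For $T=-I$ on $\mathbb R$, $x_1=1$ and $r_n=0$, we have $x_{n+1}=qx_n-\beta$ at these indices. Hence $x_n\not\to0$.

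Now let $\mathbb ED_1<\infty$. Fix $p\in F(T)$, and put $y_n:=Tx_{n-D_n}$, $\psi_n:=\|x_n-p\|^2$ and

$$V_n:=\psi_n+\beta\sum_{k\ge1}\mathbb P(D_1\ge k)\,\psi_{n-k}.$$

By (14), the iterates have a deterministic bound, so (15) holds with deterministic summable $\varepsilon_n$. Moreover,

$$V_{n+1}-V_n=\psi_{n+1}-q\psi_n-\beta\sum_{k\ge0}\mathbb P(D_1=k)\,\psi_{n-k}.$$

Together with (15), this gives

$$\mathbb E\big[V_{n+1}+q\beta\|x_n-y_n\|^2\,\big|\,D_1,\dots,D_{n-1}\big]\le V_n+\varepsilon_n.$$

By the supermartingale convergence theorem, $V_n$ converges almost surely. Taking expectations also gives $\mathbb E\sum\|x_n-y_n\|^2<\infty$. Thus, almost surely, $x_{n+1}-x_n\to0$, and $x_n-Tx_{n-k}\to0$ for any fixed $k$ with $\mathbb P(D_1=k)>0$. It follows that $x_n-Tx_n\to0$. Dominated convergence gives $V_n-(1+\beta\mathbb ED_1)\psi_n\to0$, so $\psi_n$ converges almost surely.

The iterates take only countably many values and therefore lie in a fixed separable closed subspace $H_0$. By passing to a countable dense subset, we see that almost surely $\lim\|x_n-p\|$ exists for all $p\in F(T)\cap H_0$. Every weak cluster point lies in this set, by the demiclosedness of $I-T$ [1]. For two such points $p,p'$, the sequence $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$. $\square$

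## 6 Final Remarks

The weak convergence theorem of Kanzow and Shehu remains valid with outdated, unordered and averaged operator values, provided that the delays satisfy condition (a) of Theorem 3.1. For a constant step size $\beta\in(0,1)$, the critical worst-case delay is $c\log n/|\log(1-\beta)|$ with $1/3\le c\le1$. We have shown that $c=1$ for compact mappings. We have not determined $c$ for general nonexpansive mappings on infinite-dimensional Hilbert spaces.
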